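\documentclass[preprint]{elsarticle}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.4in]{geometry}

\newcommand{\tr}{_{=}^{\mathrm{tr}}}
\newcommand{\trf}{_{=}^{\mathrm{tr,fn}}}
\DeclareMathOperator{\Tm}{Tm}
\DeclareMathOperator{\tnode}{top}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\Down}{Down}
\DeclareMathOperator{\poly}{poly}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Complexity of the Ackermann Fragment \\ with Transitive Relations and Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Satisfiability and finite satisfiability of the relational Ackermann fragment with equality and one leading existential quantifier remain \textsc{ExpTime}-complete when arbitrarily many binary symbols are required to denote transitive relations, equivalence relations, linear orders or well-orders. With unboundedly many leading existential quantifiers, both problems are \textsc{NExpTime}-complete. If function symbols are added, while unnegated equalities and negated order atoms are allowed only between variables, then both problems are \textsc{ExpTime}-complete without leading existential quantifiers and \textsc{2ExpTime}-complete with one or more.
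\end{abstract}

\maketitle

\section{Introduction}

The classical decision problem asks which classes of first-order sentences, described by a quantifier prefix and a vocabulary, have a decidable satisfiability problem. Its solution is the subject of the book \cite{bgg}.

Among the decidable classes is the Ackermann fragment $[\exists^*\forall\exists^*]_=$, whose members are the relational prenex sentences with equality that have one universal quantifier. Kolaitis and Vardi \cite{kv} showed that its satisfiability problem is \textsc{NExpTime}-complete. Jaakkola \cite{jaakkola} observed that their lower bound needs only two leading existential quantifiers, and proved that satisfiability of $[\exists\forall\exists^*]_=$ is in \textsc{ExpTime}.

We show that Jaakkola's bound holds for a considerably more expressive logic. For a prefix class $\Pi$, let $[\Pi]\tr$ be the extension of $[\Pi]_=$ in which any number of binary symbols may be declared to be transitive relations, well-founded transitive relations, equivalence relations, strict linear orders or strict well-orders. The declarations are part of the input, and the declared symbols may be used without restriction. The sentence $\forall x\exists y\,(x<y)$ shows that the finite model property is lost, so there are now two problems to solve.

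\begin{theorem}\label{thm:main}
Both satisfiability and finite satisfiability of $[\exists\forall\exists^*]\tr$ are in \textsc{ExpTime}.
\end{theorem}

The class $[\forall\exists^2]$ is \textsc{ExpTime}-hard \cite{furer} and has the finite model property, so this bound is tight.

\begin{corollary}\label{cor:main}
Both satisfiability and finite satisfiability of $[\exists\forall\exists^*]\tr$ are \textsc{ExpTime}-complete.
\end{corollary}

The proof also handles longer prefixes and function symbols. With function symbols, equality has to be restricted, since one universal quantifier and two unary functions already give undecidability \cite{bgg}. Linear orders have to be restricted too, since $\neg(s<t)\land\neg(t<s)$ expresses $s=t$. Let $[\Pi]\trf$ extend $[\Pi]\tr$ by constants and function symbols of any arity, on the condition that, in negation normal form, unnegated equalities and negated atoms of linear orders or well-orders occur only between variables.

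\begin{theorem}\label{thm:more}
The following hold both for satisfiability and for finite satisfiability.
\begin{enumerate}
\item $[\exists^*\forall\exists^*]\tr$ is \textsc{NExpTime}-complete.
\item $[\forall\exists^*]\trf$ is \textsc{ExpTime}-complete.
\item $[\exists^*\forall\exists^*]\trf$ is \textsc{2ExpTime}-complete. The lower bound holds for $[\exists\forall\exists^*]\trf$ with one transitive relation and no other declarations.
\end{enumerate}
\end{theorem}

Gr\"adel \cite{graedel} proved an \textsc{ExpTime} bound for equality-free $\exists^*\forall\exists^*$-sentences with arbitrary function symbols. The leading variables of such sentences can be replaced by constants, so the second item extends his theorem to any number of transitive relations and equivalence relations.

Many decidable fragments tolerate only a few relations of this kind. Two-variable logic is undecidable with two transitive relations \cite{kieronski} or three equivalence relations \cite{ko}. Maslov's class $\overline{K}$, which contains the equality-free Ackermann fragment, is \textsc{2NExpTime}-complete with one equivalence relation \cite{fiuk}. Elad and Shoham \cite{es} obtain decidable one-variable fragments with one order and unnested function symbols. The result closest to ours is that of Danielski and Kiero\'nski \cite{dk}: finite satisfiability of the unary negation fragment with any number of transitive relations, partial orders and equivalences is \textsc{2ExpTime}-complete. That fragment does not contain ours, since it does not allow atoms with two free variables to be negated.

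We prove the upper bounds with a game in which one player builds a branch of a tree-like model and the other chooses the branch. As in \cite{dk}, finite models correspond to tree-like models in which monotone paths make boundedly many strict steps. As in the work of Demri and Quaas \cite{dq} on constraint automata, we enforce this by an $\omega$-regular condition. To return to a finite model we describe each transitive relation by finitely many unary predicates. This step adapts the weak colouring method from the dimension theory of posets \cite{jmow}; see also \cite{jmmtww}.

\section{Preliminaries}

Constants are function symbols of arity $0$, and a sentence is \emph{relational} if it has no function symbols. The \emph{size} of a term is the number of symbol occurrences in it, and a term without variables is \emph{ground}. If $t$ has no variable other than $x$, then $t(u)$ is the result of substituting $u$ for $x$. Quantifier-free formulas are taken to be in negation normal form. Models must respect the declarations.

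The \emph{strict part} of a transitive relation $T$ consists of the pairs $(a,b)\in T$ with $(b,a)\notin T$. We call $T$ \emph{well-founded} if there is no infinite sequence $a_0,a_1,\dots$ with every $(a_{j+1},a_j)$ in the strict part. A \emph{preorder} is a reflexive transitive relation.

The upper bounds use three known results.
\begin{itemize}
\item[(F1)] Every satisfiable equality-free $\exists^*\forall\exists^*$-sentence, with arbitrary relation and function symbols and no declarations, has a finite model (Gurevich \cite{gurevich}; see \cite[Chapter 6]{bgg}).
\item[(F2)] A nondeterministic B\"uchi automaton with $q$ states has an equivalent deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ priorities. It can be computed in time polynomial in $2^{q\log q}$ and the size of the alphabet \cite{piterman}.
\item[(F3)] Parity games with $v$ vertices and $p$ priorities are positionally determined and can be solved in time $v^{O(p)}$ \cite{zielonka}.
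\end{itemize}

\begin{definition}
A \emph{normal sentence} has the form $\Phi=\forall x\bigvee_{\gamma\in\Gamma}\gamma$. Each $\gamma$, called a \emph{case}, is a conjunction of literals of the forms
\[P(t),\qquad \neg P(t),\qquad s\preceq t,\qquad \neg(s\preceq t),\qquad s\neq t.\]
Here $s$ and $t$ have no variable other than $x$, $P$ ranges over unary predicates, and $\preceq$ ranges over symbols that must denote preorders. Some of these preorders may be declared well-founded.
\end{definition}

Let $\Tm(\gamma)$ consist of $x$ and all subterms occurring in $\gamma$. Let $G$ consist of the ground terms in the sets $\Tm(\gamma)$ and one fresh constant, which we add to the vocabulary. Let $G_0\subseteq G$ be the set of ground terms that occur as a side of a preorder literal. The \emph{width} $m$ of $\Phi$ is the least number $\geq 2$ that bounds the size of the vocabulary and the length of every case. Thus $|\Tm(\gamma)|\leq m$, and both $|\Gamma|$ and $|G|$ are at most $2^{\poly(m)}$.

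\begin{lemma}\label{lem:normal}
Given $\varphi\in[\exists^*\forall\exists^*]\trf$ with $k$ leading existential quantifiers, one can compute in exponential time a list of normal sentences of width $\poly(|\varphi|)$ such that $\varphi$ has a (finite) model if and only if one of them has a (finite) model. Moreover, for every sentence on the list:
\begin{enumerate}
\item if $\varphi$ is relational, then $|G_0|\leq k$;
\item if $k=0$, or if $\varphi$ is relational and $k=1$, then $|G|=O(|\varphi|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi=\exists z_1\dots\exists z_k\forall x\exists y_1\dots\exists y_n\,\psi$. We proceed in four steps.

\emph{Step 1: preorders.} Let $<$ be a linear order or well-order symbol. Replace each literal $\neg(u<v)$ by $v<u\lor u=v$; here $u$ and $v$ are variables. Now $<$ occurs only unnegated. Add the conjunct $\neg(x<x)$ and weaken the declaration of $<$ to transitive, respectively well-founded transitive. This preserves the existence of a model on any given domain, because a strict partial order extends to a linear order, and a well-founded one extends to a well-order.

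Next, using fresh symbols for each declared symbol, replace every atom $E(s,t)$ of an equivalence relation by $s\preceq t\land t\preceq s$, and every atom $T(s,t)$ of a transitive relation by
\[s\preceq t\land\bigl(\neg(t\preceq s)\lor(\mathrm{Loop}(s)\land\mathrm{Loop}(t))\bigr).\]
For any preorder and any set $\mathrm{Loop}$, this formula defines a transitive relation with the same strict part as $\preceq$. Every transitive $T$ arises in this way from its reflexive closure and the set $\{a\mid T(a,a)\}$. We declare $\preceq$ well-founded if $T$ was, and restore negation normal form.

\emph{Step 2: distinct leading variables.} For each partition of $\{z_1,\dots,z_k\}$, identify the variables within each block. Each resulting sentence implies $\varphi$, and each model of $\varphi$ satisfies one of them with pairwise distinct values for the leading variables. We treat these sentences separately and keep the notation.

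\emph{Step 3: equalities.} Take a set $C=\{c_1,\dots,c_k\}$ of fresh constants, fresh unary functions $h_1,\dots,h_n$ and fresh unary predicates $Z_1,\dots,Z_k$. Let $S$ consist of the variables of the prefix and the subterms of $\psi$. A \emph{pattern} assigns terms $\hat\pi(t)$ and $\pi(t)$ to each $t\in S$ so that:
\begin{itemize}
\item $\hat\pi(z_i)=\pi(z_i)=c_i$;
\item $\hat\pi(y_j)=\pi(y_j)\in C\cup\{x,h_1(x),\dots,h_n(x)\}$;
\item $\hat\pi(x)=x$ and $\hat\pi(f(t_1,\dots,t_r))=f(\pi(t_1),\dots,\pi(t_r))$, and for terms $t$ of these two kinds $\pi(t)\in C\cup\{\hat\pi(t)\}$.
\end{itemize}
The \emph{guard} of the pattern contains, for all $i\leq k$ and $t\in S$, the literal $Z_i(\hat\pi(t))$ if $\pi(t)=c_i$, and its negation otherwise.

Consider a disjunct $\delta$ of the disjunctive normal form of $\psi$, obtained by distributivity, and a pattern with $\pi(u)=\pi(v)$ for each unnegated equality $u=v$ of $\delta$. Delete these equalities, apply $\pi$ to the arguments of the other literals, and add the guard. Let $\Phi$ be the universal closure of the disjunction of all conjunctions obtained in this way. There are exponentially many of them, and each has polynomial length.

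Suppose that $\varphi$ holds in $\mathfrak A$ with distinct values for the $z_i$. Let $c_i$ name these values, let $Z_i=\{c_i\}$, and let the $h_j$ be Skolem functions. Given $a\in A$, evaluate $S$ with $x=a$ and $y_j=h_j(a)$. Put $\pi(t)=c_i$ whenever $t$ has the value $c_i$. Send each remaining $y_j$ to $x$ if its value is $a$, and otherwise to $h_l(x)$ for the least $l$ with $h_l(a)=h_j(a)$. For all other terms put $\pi(t)=\hat\pi(t)$. Then $t$, $\hat\pi(t)$ and $\pi(t)$ have the same value, and variables with equal values have equal images. Hence one of the conjunctions holds at $a$, and $\Phi$ is true.

Conversely, let $\mathfrak B\models\Phi$. The guard literals for $x$ and the $z_i$ show that the sets $Z_i$ are disjoint and that $c_i\in Z_i$. Let $\rho:B\to B$ send each $Z_i$ to $c_i$ and fix all other elements; this map is idempotent. Define $\mathfrak A$ on $\rho(B)$ by restricting the relations and setting $f^{\mathfrak A}=\rho\circ f^{\mathfrak B}$. Let $a\in A$, and take $\delta$ and $\pi$ whose conjunction holds at $a$ in $\mathfrak B$. By the guard, the value of $\pi(t)$ is the image under $\rho$ of the value of $\hat\pi(t)$. In particular it lies in $A$, and $\pi(x)$ has the value $a$. Give each variable $v$ the value of $\pi(v)$. By induction, every $t\in S$ has in $\mathfrak A$ the value that $\pi(t)$ has in $\mathfrak B$. So $\delta$ holds, and $\mathfrak A\models\varphi$.

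\emph{Step 4: unary predicates.} Take a fresh unary predicate $P$. For each undeclared relation symbol $R$ that is not unary, replace $R(\bar t)$ by $P(f_R(\bar t))$, where $f_R$ is fresh. A model of the result clearly gives a model of $\Phi$. Conversely, let $\mathfrak B\models\Phi$. Pull its relations back to $B\times\{0,1\}$, and let the functions act on the first coordinate and return $0$ in the second. This preserves preorders and well-foundedness. It also preserves $\Phi$, which has no unnegated equalities. Now let $P$ be a nonempty proper subset, and choose $f_R$ so that $f_R(\bar b)\in P$ exactly when $R(\bar b)$ holds.

All these constructions preserve finiteness. If $\varphi$ is relational, the ground terms in the cases are among the $c_i$ and the terms $f_R(c_{i_1},\dots,c_{i_r})$, and only the $c_i$ can be sides of preorder literals. For $k=1$ there is at most one such term for each $R$. If $k=0$, a pattern merely substitutes nonground terms for variables, so each ground term in a case comes from a ground subterm or a ground atom of $\psi$. The two bounds follow.
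\end{proof}

We also need the forest structure of the ground terms. It goes back to \cite{gurevich,graedel}; for the factorization of one-variable terms see also \cite{sv}. Fix a normal sentence, and let $M$ be the set of terms that contain $x$ and no other variable, and whose ground subterms all lie in $G$. A term $d\in M\setminus\{x\}$ is \emph{irreducible} if $d=u(v)$ with $u,v\in M$ implies $u=x$ or $v=x$. By induction on size, every $w\in M$ is a composition of irreducible terms, and the number of factors is less than the size of $w$.

\begin{lemma}\label{lem:free}
Let $a$ and $b$ be ground terms outside $G$.
\begin{enumerate}
\item If $u,v\in M\cup G$ and $u(a)=v(a)$, then $u=v$.
\item If $d$ and $d'$ are irreducible and $d(a)=d'(b)$, then $d=d'$ and $a=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If neither term is $x$, they have the same outermost symbol, and we apply induction to their arguments. If $u=x$, then $a=v(a)$. As $a\notin G$, the term $v$ contains $x$, and comparing sizes gives $v=x$.

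(2) Take a shortest position at which $d$ or $d'$ has the variable $x$. It is a position of both terms. By symmetry assume that $d'$ has $x$ there, and let $u$ be the subterm of $d$ at this position. Then $b=u(a)$, and $u\in M$ because $b\notin G$. By (1) we get $d=d'(u)$, so $u=x$ by irreducibility.
\end{proof}

Since $G$ is closed under subterms, the ground terms outside $G$ form a forest in which the children of $a$ are the terms $d(a)$ with $d$ irreducible. The descendants of $a$, counting $a$ itself, are the terms $w(a)$ with $w\in M$.

\section{Proof of the upper bounds}

Our models will be glued together from small pieces along a tree. We first determine what gluing does to a single preorder.

\begin{definition}
A \emph{tree of preorders} is a rooted tree in which each node $e$ has a finite set $V_e$, its \emph{bag}, and a preorder $\preceq_e$ on $V_e$, subject to two conditions.
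\begin{enumerate}
\item The nodes whose bags contain a given element form a connected set.
\item For each nonroot node $e$, the preorders of $e$ and its parent agree on the intersection $I_e$ of their bags.
\end{enumerate}
Let $e_1,e_2,\dots$ be a finite or infinite sequence of nonroot nodes, each a child of the previous one. A \emph{descending thread} along it is a sequence of elements $u_j\in I_{e_j}$ with $u_{j+1}\preceq_{e_j}u_j$ for all $j$. \emph{Ascending threads} are defined dually. A step of a thread is \emph{strict} if the converse comparison fails.
\end{definition}

\begin{lemma}\label{lem:glue}
In a tree of preorders, let $\preceq$ be the transitive closure of $\bigcup_e{\preceq_e}$.
\begin{enumerate}
\item The restriction of $\preceq$ to $V_e$ is $\preceq_e$.
\item If no descending thread has infinitely many strict steps, then $\preceq$ is well-founded.
\item Suppose that, for some numbers $N$ and $L$, all bags have at most $N$ elements and all threads have at most $L$ strict steps. Then there is a finite family $\mathcal U$ of sets such that, for $a$ and $b$ in a common bag, $a\preceq b$ holds if and only if every member of $\mathcal U$ containing $a$ contains $b$.
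\end{enumerate}
\end{lemma}

\begin{proof}
(1) Consider two preorders that agree on the intersection of their domains, and a shortest path in their union between two elements of the first domain. Its steps alternate between the preorders, so its interior points lie in both domains. Hence every step belongs to the first preorder. The transitive closure of the union therefore restricts to the first preorder, and by symmetry to the second. The claim follows by adding bags one at a time from the root downwards, since each path uses finitely many bags.

For (2) and (3) we may assume that $\preceq$ is antisymmetric. To see this, replace each element by its class under ${\preceq}\cap{\succeq}$. Two members of a class are joined by a path within the class in which consecutive elements share a bag. So the subtrees occupied by the members of a class have a connected union. In particular, a class that meets the bags of $e$ and of its parent meets $I_e$. The quotient is thus a tree of preorders, and by (1) its threads lift to threads with the same strict steps.

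Write $\tnode(a)$ for the highest node whose bag contains $a$.

(2) Suppose that $a_0\succ a_1\succ\cdots$. By inserting elements we may assume that consecutive ones share a bag. Say that $a$ is \emph{confined} to $e$ if $\tnode(a)$ is $e$ or lies below $e$. Suppose that all but finitely many $a_j$ are confined to $e$. As $V_e$ is finite, from some point on each $a_j$ is confined to a child of $e$, and consecutive ones are confined to the same child. Starting from the root, we obtain a branch $e_1,e_2,\dots$ such that, for each $l$, all but finitely many $a_j$ are confined to $e_l$.

For large $l$, let $u_l$ be the last $a_j$ that is not confined to $e_l$. It shares a bag with $a_{j+1}$, so it lies in $I_{e_l}$. Its index $j$ is nondecreasing in $l$ and tends to infinity. Hence the $u_l$ form a descending thread with infinitely many strict steps.

(3) Say that $a$ \emph{sees} $b$ if $b\in V_{\tnode(a)}$. In that case $\tnode(b)$ is at or above $\tnode(a)$. Of two elements that share a bag, at least one sees the other. Let $\Up(a)$ be the set of endpoints of sequences
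\[a=a_0\prec a_1\prec\dots\prec a_l\qquad(l\geq0)\]
in which each element sees the next. Define $\Down(a)$ in the same way with $\succ$.

These sets have bounded size. Given such a sequence, assign $a_{j+1}$ to each node on the path from $\tnode(a_{j+1})$ down to $\tnode(a_j)$, except the first node. This defines a thread. If the nodes $\tnode(a_j)$ take $r$ distinct values, the thread has at least $r-2$ strict steps, so $r\leq L+2$. At most $N$ elements have the same top node, and hence $l<N(L+2)$. Since every element sees at most $N$ elements, $|\Up(a)|$ and $|\Down(a)|$ are bounded in terms of $N$ and $L$.

Next we show that, for all $a$ and $b$,
\begin{equation}\label{eq:meet}
a\preceq b\iff \Up(a)\cap\Down(b)\neq\emptyset.
\end{equation}
The implication from right to left is transitivity. For the other, take a shortest chain $a=a_0\prec\dots\prec a_l=b$ in which consecutive elements share a bag. No $a_j$ sees both of its neighbours, as it could then be omitted. Let $h$ be least such that $h=l$ or $a_h$ does not see $a_{h+1}$. If $h<l$, then $a_{h+1}$ sees $a_h$, so it does not see $a_{h+2}$, so $a_{h+2}$ sees $a_{h+1}$, and so on. Thus $a_h\in\Up(a)\cap\Down(b)$.

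Put $V_e^+=\bigcup_{a\in V_e}(\Up(a)\cup\Down(a))$. These sets also have bounded size. Every element of $V_e^+$ has its top node at or above $e$. If the top node is strictly above $e$, then the element lies in $V_{e'}^+$ for the parent $e'$ of $e$. Indeed, the first member of the witnessing sequence whose top node differs from $e$ lies in $I_e$. We can therefore colour the elements greedily from the root downwards, treating each at its top node, so that the colouring $\chi$ has finitely many colours and is injective on every $V_e^+$.

Let $\mathcal U$ consist of the sets
\[U_X=\{b\mid \chi(\Up(a))\subseteq X\text{ for some }a\preceq b\},\]
where $X$ ranges over the sets of colours. They are upward closed, which gives one direction. For the other, let $a,b\in V_e$ and $X=\chi(\Up(a))$, so that $a\in U_X$. If $b\in U_X$, then by \eqref{eq:meet} some element of $\Down(b)$ has the same colour as an element of $\Up(a)$. Both lie in $V_e^+$, so they coincide, and $a\preceq b$.
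\end{proof}

We now fix a normal sentence $\Phi$ of width $m$ and describe the game. A \emph{diagram} on a set of terms interprets the unary predicates as subsets of this set and the preorder symbols as preorders on it. An inequality $s\neq t$ counts as true when $s$ and $t$ are distinct terms. Whenever a case $\gamma_a$ has been chosen for a ground term $a$, we write
\[B_a=\{t(a)\mid t\in\Tm(\gamma_a)\}.\]
Lemma \ref{lem:free} does not apply to terms in $G$, so these terms and their surroundings are dealt with before the game begins.

\begin{definition}
An \emph{opening} consists of
\begin{enumerate}
\item a case $\gamma_a$ for each $a\in G$, which determines $K_0=\bigcup_{a\in G}B_a$;
\item a case $\gamma_a$ for each $a\in K_0\setminus G$, which determines $K=\bigcup_{a\in K_0}B_a$;
\item a diagram $\mathfrak K$ on $K$ in which $\gamma_a(a)$ is true for all $a\in K_0$.
\end{enumerate}
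An \emph{entry} is a term in $K\setminus K_0$ whose parent in the forest lies in $K_0$.
\end{definition}

The sets $G\subseteq K_0\subseteq K$ are closed under subterms. The set $K$ has at most $m^2|G|$ members, each of size at most $m^3$. Suppose that $b\in B_a\setminus K_0$ with $a\in K_0$. Then $a\notin G$ and $b$ is a descendant of $a$. All ancestors of $b$ lie in $K$, and those in $K_0$ form an initial segment containing $a$. So $b$ descends from exactly one entry, and $a$ is a proper ancestor of that entry.

Given an opening, the players $\exists$ and $\forall$ play as follows. A \emph{position} is a diagram $\mathfrak P$ on $G_0\cup W$, where $W$ is a finite subset of $M$. We also keep track of a \emph{current term} $e$, which is not part of the position.
\begin{enumerate}
\item Player $\forall$ chooses an entry $e$. Put $W=\{w\in M\mid w(e)\in K\}$, and let $\mathfrak P$ be the pullback of $\mathfrak K$ along $t\mapsto t(e)$.
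\item Player $\exists$ chooses a case $\gamma_e$ and a diagram $\mathfrak Q$ on $G_0\cup W^+$, where $W^+=W\cup(\Tm(\gamma_e)\cap M)$. The diagram must restrict to $\mathfrak P$, and all literals of $\gamma_e$ must be true. Here unary literals with a ground argument are evaluated in $\mathfrak K$, inequalities are evaluated syntactically, and all other literals are evaluated in $\mathfrak Q$.
\item Player $\forall$ chooses an irreducible $d\in W^+$. The new set $W$ is $\{w\in M\mid w(d)\in W^+\}$, the new position is the pullback of $\mathfrak Q$ along $t\mapsto t(d)$, and the new current term is $d(e)$. The play returns to Step 2.
\end{enumerate}
A player who cannot move loses.

To a round with current term $e$ we attach the sets
\[I_e=\{t(e)\mid t\in G_0\cup W\},\qquad V_e=\{t(e)\mid t\in G_0\cup W^+\}=I_e\cup(B_e\setminus G).\]
By Lemma \ref{lem:free}, the map $t\mapsto t(e)$ is injective, so we may transfer $\mathfrak Q$ to the bag $V_e$. We regard $K$ as the bag preceding the first round. The same lemma gives:
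\begin{itemize}
\item[$(*)$] $I_e$ consists of $G_0$ and the descendants of $e$ in the preceding bag. Hence it is the intersection of that bag with $V_e$, and the two diagrams agree on it.
\end{itemize}
For each preorder symbol, a play is thus a tree of preorders with a single branch, and we can speak of its threads. There are two winning conditions for infinite plays.
\begin{itemize}
\item In the \emph{satisfiability game}, $\exists$ wins if no descending thread of a symbol declared well-founded has infinitely many strict steps.
\item In the \emph{finite satisfiability game}, $\exists$ wins if no thread of any preorder symbol has infinitely many strict steps.
\end{itemize}

The positions stay small. By the observation on entries and induction using $(*)$, the set $I_e\setminus G_0$ consists of the descendants of $e$ that lie in $B_a$ for some proper ancestor $a$ of $e$. If $w(e)\in B_a$ and $e=u(a)$, then $w(u)\in\Tm(\gamma_a)$ by Lemma \ref{lem:free}. So $w$ and $u$ have size at most $m$, and $a$ is one of the $m$ nearest ancestors of $e$. Since the sets $\Tm(\gamma)$ are also closed under subterms, we obtain:
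\begin{itemize}
\item[$(**)$] $W$ has at most $m^2$ members, each of size at most $m$. If $w,d\in M$ and $w(d)\in W^+$, then $d\in W^+$.
\end{itemize}

\begin{lemma}\label{lem:solve}
Given an opening, the winner of either game can be determined in time $2^{\poly(m+|G_0|)}$. If $\exists$ wins the finite satisfiability game, then she has a winning strategy for which the number of strict steps is uniformly bounded over all threads in all plays that follow it.
\end{lemma}

\begin{proof}
By $(**)$ there are $2^{\poly(m+|G_0|)}$ positions and moves to consider. They can be computed, as can the entries, by exhaustive search over terms of size at most $m^3$ and diagrams on at most $|G_0|+m^2+m$ terms.

Read a play as a word over the tuples $(\mathfrak P,\gamma_e,\mathfrak Q,d)$. The infinite plays lost by $\exists$ are recognized by a nondeterministic B\"uchi automaton with $O(m(m^2+|G_0|))$ states. It guesses a starting round, a preorder symbol and a direction, and then guesses a thread. It stores only the index of the thread's element in a fixed enumeration of the domain of the current position, and it visits an accepting state after each strict step. Determinize this automaton by (F2), complement it, and take the product with the game. By (F3), the resulting parity game can be solved within the stated time.

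For the second claim, take a positional winning strategy in the product. Let $L$ be the number of triples consisting of a position, a state of the deterministic automaton and an index. If a thread had more than $L$ strict steps, two of them would start from the same triple. Player $\forall$ could then repeat forever the moves between these two rounds. This would give a play following the strategy with a thread that has infinitely many strict steps, a contradiction.
\end{proof}

The next two lemmas show that the games characterize satisfiability and finite satisfiability.

\begin{lemma}\label{lem:complete}
If $\Phi$ has a (finite) model, then $\exists$ wins the (finite) satisfiability game for some opening.
\end{lemma}

\begin{proof}
Let $\mathfrak A\models\Phi$. For each ground term $a$, let $\gamma_a$ be a case that holds at the value of $a$ in $\mathfrak A$. Obtain the diagrams on $K$ and on the bags $V_e$ by pulling back the relations of $\mathfrak A$ along evaluation of terms. Terms with distinct values are distinct, so this gives an opening and legal moves. The values of a thread form a monotone sequence in $\mathfrak A$ with the same strict steps. There are finitely many strict steps if $\mathfrak A$ is finite, or if the sequence descends in a well-founded preorder.
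\end{proof}

\begin{lemma}\label{lem:sound}
If $\exists$ wins the (finite) satisfiability game for some opening, then $\Phi$ has a (finite) model.
\end{lemma}

\begin{proof}
Fix a winning strategy, which in the finite case is the one from Lemma \ref{lem:solve}. Form a tree whose root has the bag $K$ and whose other nodes are the terms $e$ that become current in some play following the strategy. Such a term determines the moves of $\forall$ that lead to it, so $\gamma_e$, $V_e$ and the diagram on $V_e$ are well defined.

Elements of $G_0$ lie in all bags, and the other elements of $G$ lie only in $K$. A term $b\notin G$ can occur only at the root and at nodes that are ancestors of $b$. These nodes form a path, and by $(*)$, once $b$ occurs on this path it occurs at all later nodes of the path. So each preorder symbol gives a tree of preorders.

Let $H$ be the union of the bags. We claim that every $b\in H\setminus K_0$ is a node. We have $b=w(e)$ for some node $e$ and some $w$ in its set $W^+$. If $w\neq x$, write $w=w'(d)$ with $d$ irreducible. By $(**)$, player $\forall$ can move to $d(e)$, where $b$ is represented by the smaller term $w'$. The claim follows by induction. Consequently $\gamma_a$ is defined and $B_a\subseteq H$ for every $a\in H$.

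Define a structure $\mathfrak H$ on $H$ as follows. The unary predicates are taken from the diagrams. Each preorder is the transitive closure of the union of its interpretations in the diagrams. A function symbol $f$ sends $\bar a$ to the term $f(\bar a)$ if this term lies in $H$, and to a fixed element otherwise.

By Lemma \ref{lem:glue}(1), $\mathfrak H$ induces the given diagram on each bag. By Lemma \ref{lem:glue}(2), it respects the declarations of well-foundedness. For $a\in H$, every $t\in\Tm(\gamma_a)$ evaluates at $a$ to the term $t(a)$, because $B_a\subseteq H$. So $\gamma_a$ holds at $a$: for $a\in K_0$ by the definition of an opening, and for the other $a$ by the rules of the game, with Lemma \ref{lem:free}(1) taking care of inequalities. Thus $\mathfrak H\models\Phi$.

In the finite case, the sizes of the bags and the numbers of strict steps are bounded. Lemma \ref{lem:glue}(3) then gives a finite family $\mathcal U_\preceq$ for each preorder symbol. It also applies to the identity relations of the bags, whose threads have no strict steps. Let $\mathcal U_=$ be the resulting family together with the singletons of the elements of $G$. Introduce a unary predicate for each of these sets, and obtain $\Phi'$ from $\Phi$ by replacing
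\[s\preceq t\ \text{ with }\bigwedge_{U\in\mathcal U_\preceq}\bigl(U(s)\to U(t)\bigr),\qquad
s\neq t\ \text{ with }\bigvee_{U\in\mathcal U_=}\neg\bigl(U(s)\leftrightarrow U(t)\bigr).\]
For each $a\in H$, the two sides of a preorder literal of $\gamma_a(a)$ lie in a common bag. The same holds for an inequality, unless one of its sides lies in $G$. Hence the expansion of $\mathfrak H$ satisfies $\Phi'$.

The sentence $\Phi'$ has one universal quantifier, no equality and no declarations. By (F1) it has a finite model. In this model, interpret each $\preceq$ by the formula that replaced it. This formula defines a preorder, which is well-founded because the model is finite. The formula that replaced $s\neq t$ implies $s\neq t$. We have obtained a finite model of $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and of the upper bounds in Theorem \ref{thm:more}]
Compute the list of Lemma \ref{lem:normal}. By Lemmas \ref{lem:complete} and \ref{lem:sound}, it remains to decide whether $\exists$ wins the appropriate game for some sentence on the list and some opening.

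An opening has a description of length $\poly(m+|G|)$. Trying all openings and applying Lemma \ref{lem:solve} therefore takes time $2^{\poly(m+|G|)}$ for each sentence. By Lemma \ref{lem:normal}(2), this is exponential in $|\varphi|$ for $[\exists\forall\exists^*]\tr$ and for $[\forall\exists^*]\trf$. In general $|G|\leq2^{\poly(m)}$, and the time is doubly exponential.

For $[\exists^*\forall\exists^*]\tr$ we guess the sentence and the opening, which has exponential size. Here $|G_0|\leq|\varphi|$ by Lemma \ref{lem:normal}(1), so the game is solved in exponential time.
\end{proof}

The two parameters explain the role of the prefix. The size of $G$ governs the number of openings, and the size of $G_0$ governs the size of the game. In a relational sentence, a second leading quantifier can make $G$ exponentially large, but $G_0$ stays small. With function symbols, a single leading quantifier can make $G_0$ exponentially large. The next section shows that the resulting cost cannot be avoided.

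\section{Proof of the lower bounds}

The lower bounds in Corollary \ref{cor:main} and in the first two items of Theorem \ref{thm:more} follow from \cite{furer,kv}. They apply to finite satisfiability as well, because $[\exists^*\forall\exists^*]_=$ has the finite model property \cite{bgg}. The following lemma completes the proof of Theorem \ref{thm:more}.

\begin{lemma}
Satisfiability and finite satisfiability of $[\exists\forall\exists^*]\trf$ are \textsc{2ExpTime}-hard, even if the only declared symbol is one transitive relation $T$.
\end{lemma}

\begin{proof}
Every language in \textsc{2ExpTime} is accepted by an alternating Turing machine that uses space $2^n$, with $n$ polynomial in the input length \cite{cks}. We may assume that all computations terminate and that each nonhalting configuration has two successors. A configuration is a word $\kappa:\mathbb Z_{2^n}\to\Theta$ over a fixed alphabet, where the letter in the scanned cell also holds the state. There are maps $F_0,F_1:\Theta^3\to\Theta$ such that the $l$th successor of $\kappa$ has the letter $F_l(\kappa(p),\kappa(p+1),\kappa(p+2))$ at position $p+1$. For any word $\kappa$, write $F_l(\kappa)$ for the word given by this rule.

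We use unary predicates $P_1,\dots,P_n,Z,\mathrm{Act},\mathrm{Ini}$, a constant $c$, unary functions $f,s,r_0,r_1$, and an $n$-ary function $g_\theta$ for each $\theta\in\Theta$. The \emph{number} of an element is the one whose bits are given by $P_1,\dots,P_n$, and an element is \emph{active} if it satisfies $\mathrm{Act}$. The prefix is $\exists z\forall x$, followed by existential variables $y_{j,i}$ for $0\leq j\leq2$ and $1\leq i\leq n$. The matrix has the conjuncts $\mathrm{Act}(c)$, $\mathrm{Ini}(c)$, $\neg Z(x)\lor x=z$, and
\[\bigl(P_i(s^j(x))\land y_{j,i}=z\bigr)\lor\bigl(\neg P_i(s^j(x))\land Z(f(y_{j,i}))\bigr)\]
for all $j$ and $i$. Thus $f(y_{j,i})$ equals $f(z)$ if the $i$th bit of $s^j(x)$ is $1$, and equals $z$ otherwise. We abbreviate
\[[\theta,j,t]:=T\bigl(g_\theta(f(y_{j,1}),\dots,f(y_{j,n})),t\bigr),\qquad t\sim t':=T(t,t')\land T(t',t).\]
The remaining conjuncts say that, if $x$ is active, then the following hold.
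\begin{enumerate}
\item The element $s(x)$ is active, and its number is that of $x$ plus one modulo $2^n$. Moreover $s(x)\sim x$, $r_l(s(x))\sim r_l(x)$ for $l=0,1$, and $\mathrm{Ini}(x)\to\mathrm{Ini}(s(x))$.
\item Exactly one $\theta$ satisfies $[\theta,0,x]$. If $\mathrm{Ini}(x)$ holds, it is the letter of the initial configuration at the position given by the number of $x$.
\item For all $\theta_0,\theta_1,\theta_2$ and $l$, the formula $\bigwedge_{j\leq2}[\theta_j,j,x]$ implies $[F_l(\theta_0,\theta_1,\theta_2),1,r_l(x)]$.
\item If $[\theta,0,x]$ holds and $\theta$ contains a state, then this state is not rejecting. If it is a nonhalting universal state, both $r_0(x)$ and $r_1(x)$ are active. If it is a nonhalting existential state, at least one of them is active.
\end{enumerate}
The sentence can be computed in polynomial time, and all its equalities are between variables.

Consider a model. For $p\in\mathbb Z_{2^n}$, let $\bar a(p)$ be the tuple whose $i$th entry is $f(z)$ if the $i$th bit of $p$ is $1$, and $z$ otherwise. The \emph{content} of an element $b$ is the set of pairs $(p,\theta)$ with $T(g_\theta(\bar a(p)),b)$. So $[\theta,j,t]$ says that the content of $t$ contains $(p,\theta)$, where $p$ is the number of $s^j(x)$. By transitivity, elements related by $\sim$ have the same content.

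Let $b$ be active. By (1), the elements $s^i(b)$ are active, take all numbers and have the same content as $b$. By (2), this content is the graph of a word $\kappa$. By (1) and (3), the content of $r_l(b)$ includes $F_l(\kappa)$, and so equals it if $r_l(b)$ is active. The content of $c$ is the initial configuration. Since all computations terminate, (4) yields an accepting computation tree.

Conversely, suppose that the machine accepts. Take as domain the finite disjoint union of $\{0,1\}$, the set of pairs $(p,\theta)$, and the set of pairs $(\kappa,p)$ with $\kappa$ any word. Let $z=0$ and $Z=\{0\}$, let $f$ exchange $0$ and $1$, and let $g_\theta$ send the bits of $p$ to $(p,\theta)$. Give $(\kappa,p)$ the number $p$, and put $s(\kappa,p)=(\kappa,p+1)$ and $r_l(\kappa,p)=(F_l(\kappa),p)$. The active elements are the pairs $(\kappa,p)$ such that $\kappa$ is a reachable configuration from which the machine accepts. Let $\mathrm{Ini}$ consist of the pairs $(\kappa_0,p)$, where $\kappa_0$ is the initial configuration, and let $c=(\kappa_0,0)$. Finally, let $T$ consist of all pairs
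\[\bigl((p,\kappa(p)),(\kappa,q)\bigr)\quad\text{and}\quad\bigl((\kappa,p),(\kappa,q)\bigr).\]
This relation is transitive. With the unspecified values chosen arbitrarily, and with $y_{j,i}\in\{0,1\}$ chosen according to the bits, all conjuncts hold.
\end{proof}

\section{Conclusions}

The \textsc{ExpTime} bound for the relational Ackermann fragment with one leading existential quantifier survives the addition of any number of transitive relations, equivalence relations, linear orders and well-orders, over arbitrary as well as finite structures. The same game gives tight bounds for the full Ackermann prefix, and for function symbols when unnegated equalities and negated order atoms occur only between variables.

Our finite models come from a colouring argument followed by Gurevich's theorem, and we have not tried to make them small. We leave open whether every finitely satisfiable sentence of $[\exists\forall\exists^*]\tr$ has a model of exponential size.

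\end{document}
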